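# Last-iterate bounds for the gradient method with approximate optimal stepsize for the strictly convex quadratic minimization problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Liu, Liu and Dong proved that their gradient method with approximate optimal stepsize (GM_AOS) converges $R$-linearly on strictly convex quadratics, without giving a rate. We prove three stronger estimates, assuming that the first stepsize lies between the minimal gradient and steepest descent stepsizes. On every such problem and from every starting point, the Euclidean error of the $k$th iterate is at most

1. the error after $k$ gradient steps with stepsize $1/L$, where $L$ is the largest eigenvalue of the Hessian;
2. $1500$ times the error of the gradient flow at the time equal to the sum of the stepsizes taken;
3. for $k\ge2$, an absolute constant times the error after $k$ steps with the best constant stepsize chosen in hindsight.

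In particular, the last iterate converges with the sharp factor $(\kappa-1)/(\kappa+1)$ and a prefactor independent of the dimension and of the condition number $\kappa$. The proofs use an inequality that GM_AOS inherits from the secant equation. All three estimates fail for the long Barzilai–Borwein stepsize, and they fail if this inequality is relaxed by any factor greater than one.

**KEYWORDS** Approximate optimal stepsize; Barzilai–Borwein method; secant equation; last iterate; gradient flow; strictly convex quadratic minimization

## 1. Introduction

This paper concerns gradient methods for minimizing a strictly convex quadratic function whose Hessian $A$ has largest eigenvalue $L$ and condition number $\kappa$. The steepest descent (SD) method [1] is monotone but slow. The two stepsizes of Barzilai and Borwein (BB) [2] are usually much faster, although the error can rise sharply between iterations. Raydan [3] proved global convergence of the BB method, and Dai and Liao [4] proved $R$-linear convergence.

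Liu, Liu and Dong [5] introduced GM_AOS, which minimizes a quasi-Newton model along the negative gradient and projects the resulting stepsize onto the interval between the two BB stepsizes. They established global and $R$-linear convergence, using only that the stepsize belongs to this interval. $R$-linear convergence was also obtained by Dai, Huang and Liu [6] for convex combinations of the BB stepsizes, and by Azmi and Kunisch [7] for the BB rules in Hilbert space. Liu [8] stated it for an untruncated variant of GM_AOS.

Explicit rates came later. Li and Sun [9] obtained the factor $1-1/\kappa$ for the BB method, and Li and Huang [10] extended it to a class of nonmonotone rules. The sharpest result known to us is that of Yang and Yuan [11]; see also [12]. For either fixed BB rule, they showed that the worst asymptotic factor is
$$\rho=\frac{\kappa-1}{\kappa+1}.$$
With a matched first step, they also proved $\|g_k\|\le C(A,\gamma)\gamma^k\|g_0\|$ for every $\gamma\in(\rho,1)$, where $g_k$ is the $k$th gradient. The prefactor depends on the problem, and the bound does not reflect the long steps that the method actually takes.

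We analyse GM_AOS through its model as well as its truncation. Write $e_k=x_k-x^*$ for the error and $T_k=\alpha_0+\dots+\alpha_{k-1}$ for the sum of the stepsizes. Let $\alpha_0$ lie between the minimal gradient and SD stepsizes; the experiments in [5] use the latter. We prove that
$$\|e_k\|\le\|(I-A/L)^ke_0\|,\qquad \|e_k\|\le1500\,\|\exp(-T_kA)e_0\|,$$
and, for $k\geq 2$ and a large absolute constant $C$,
$$\|e_k\|\le C\inf_{\tau>0}\|(I-\tau A)^ke_0\|\le C\rho^k\|e_0\|.$$

The first bound says that GM_AOS, which does not know $L$, is never behind the gradient method with stepsize $1/L$. The second counts every step at its full length, even far beyond the stability limit $2/L$. It can be exponentially stronger than any comparison with a constant stepsize. The third reaches the factor $\rho$ itself, with a prefactor independent of the problem. Each bound concerns the current iterate, and none is true for general stepsizes in the BB interval.

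Section 2 recalls the method and derives the inequality on which the analysis rests. Section 3 proves the three bounds. Section 4 examines their sharpness, and Section 5 discusses their limitations.

## 2. Gradient method with approximate optimal stepsize

The problem is
$$\min_{x\in R^n}f(x)=\tfrac12x^TAx-b^Tx,\tag{2.1}$$
with $A$ symmetric positive definite and $x^*=A^{-1}b$. A gradient method generates
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b.\tag{2.2}$$
Let $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, and let $\|\cdot\|$ be the Euclidean norm. The long and short BB stepsizes are
$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}=\frac{\|g_{k-1}\|^2}{g_{k-1}^TAg_{k-1}},\qquad
\alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}=\frac{g_{k-1}^TAg_{k-1}}{\|Ag_{k-1}\|^2}.$$
We put $x_{-1}=x_0$ and $\alpha_{-1}=0$. For $k=0$ the rightmost expressions then give the SD and minimal gradient stepsizes.

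For $k\ge1$, GM_AOS [5] forms the BFGS matrix
$$B_k=c_k\Big(I-\frac{s_{k-1}s_{k-1}^T}{\|s_{k-1}\|^2}\Big)+\frac{y_{k-1}y_{k-1}^T}{s_{k-1}^Ty_{k-1}},\qquad
c_k=(1-\mu_k)\frac{\tilde s^T\tilde y}{\|\tilde s\|^2}+\mu_k\frac{\|\tilde y\|^2}{\tilde s^T\tilde y},\tag{2.3}$$
where $\mu_k\in[0,1]$, $\tilde s=s_{k-1}-\xi_{k-1}s_{k-2}$ and $\tilde y=y_{k-1}-\xi_{k-1}y_{k-2}$. Its stepsize is
$$\alpha_k=\min\big\{\alpha_k^{BB_1},\max\{\widehat\alpha_k,\alpha_k^{BB_2}\}\big\},\qquad \widehat\alpha_k=\frac{\|g_k\|^2}{g_k^TB_kg_k}.\tag{2.4}$$
We use only that $c_k>0$. The parameters $\xi_k$ and $\mu_k$ may therefore vary freely, and any positive $c_k$ may be used where its formula is undefined.

**Definition 2.1:** The method (2.2) is called **secant-controlled** if
$$\alpha_k^{BB_2}\le\alpha_k\le\alpha_k^{BB_1}\qquad(k\ge0)\tag{2.5}$$
and
$$\alpha_k\,(g_k^Ty_{k-1})^2\le\|g_k\|^2\,s_{k-1}^Ty_{k-1}\qquad(k\ge1).\tag{2.6}$$

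**Lemma 2.1:** *GM_AOS with $\alpha_0\in[\alpha_0^{BB_2},\alpha_0^{BB_1}]$ is secant-controlled. This remains true if (2.3) is replaced by any symmetric positive definite $B_k$ with $B_ks_{k-1}=y_{k-1}$.*

***Proof*:** Condition (2.5) is immediate. The matrix (2.3) is positive definite and satisfies the secant equation. For any such matrix, the Cauchy–Schwarz inequality gives
$$(g_k^Ty_{k-1})^2=(g_k^TB_ks_{k-1})^2\le(g_k^TB_kg_k)(s_{k-1}^Ty_{k-1}).$$
Thus $\widehat\alpha_k$ satisfies (2.6). So does $\alpha_k^{BB_2}$, because $(g_k^Ty_{k-1})^2\le\|g_k\|^2\|y_{k-1}\|^2$. Finally, $\alpha_k\le\max\{\widehat\alpha_k,\alpha_k^{BB_2}\}$. □

## 3. Convergence analysis

Throughout this section the method is secant-controlled. Let $0<\lambda_1\le\dots\le\lambda_n=L$ be the eigenvalues of $A$, and let $d_i^k$ be the coordinates of $e_k$ in a corresponding orthonormal eigenbasis. We have
$$g_k=Ae_k,\qquad e_{k+1}=(I-\alpha_kA)e_k,\qquad 1/L\le\alpha_k\le1/\lambda_1.$$
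If the method reaches $x^*$, all later errors are taken to be zero and our estimates are trivial. We may therefore assume that the errors under consideration are nonzero.

For $a\ge0$ and $\alpha>0$, call a vector $g$ **$(a,\alpha)$-admissible** if
$$\alpha\,g^TAg\le\|g\|^2,\qquad \alpha\big(g^TA(I-aA)g\big)^2\le\|(I-aA)g\|^2\,g^TAg.\tag{3.1}$$
By (2.5) and (2.6), $g_{j-1}$ is $(\alpha_{j-1},\alpha_j)$-admissible for every $j\ge0$. For $j=0$ the second inequality follows from the first.

Two consequences of the Cauchy–Schwarz inequality will be used repeatedly. First, if $g=Ae$ and $\alpha g^TAg\le\|g\|^2$, then
$$\alpha\|g\|^2\le e^TAe,\qquad \alpha\|g\|\le\|e\|,\qquad \alpha\,e^TAe\le\|e\|^2.\tag{3.2}$$
These follow from $\|g\|^4\le(e^TAe)(g^TAg)$ and $e^TAe\le\|e\|\|g\|$. Second, a symmetric matrix $R$ satisfies $\|R^iv\|^2\le\|R^{i-1}v\|\|R^{i+1}v\|$. By induction, for $\omega\ge0$,
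$$\|Rv\|\ge\omega\|v\|\quad\Longrightarrow\quad\|R^{i+1}v\|\ge\omega\|R^iv\|\ \text{ for all }i\ge0.\tag{3.3}$$

Fixed spectral weights are used in [11] to pass between BB rules. Our weights will change with the iteration, so we need to know that they preserve (3.1). The sign argument below is the one behind Chebyshev's sum inequality.

**Lemma 3.1:** *If $g$ is $(a,\alpha)$-admissible and $w$ is nonnegative and nonincreasing on $[0,L]$, then $\hat g=w(A)g$ is $(a,\alpha)$-admissible.*

***Proof*:** Assume $\hat g\neq0$. Let $P$ be a concave polynomial with $P(0)>0$ and $g^TP(A)g\ge0$. There is $\lambda_0\in[0,L]$ such that $P\ge0$ on $[0,\lambda_0]$ and $P\le0$ on $(\lambda_0,L]$. Hence $P(\lambda)w(\lambda)^2\ge P(\lambda)w(\lambda_0)^2$ on $[0,L]$, and $\hat g^TP(A)\hat g\ge0$. Taking $P=1-\alpha\lambda$ gives the first inequality of (3.1) for $\hat g$.

By the discriminant criterion, the second inequality of (3.1) says that $g^TP_t(A)g\ge0$ for all real $t$, where
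$$\begin{aligned}P_t(\lambda)&=(1-a\lambda)^2+2t\alpha\lambda(1-a\lambda)+t^2\alpha\lambda\\&=(1-\alpha\lambda)(1-a\lambda)^2+\alpha\lambda(1-a\lambda+t)^2.\end{aligned}$$
This polynomial has degree at most two, equals $1$ at $0$, and is nonnegative on $[0,1/\alpha]$. If it is concave, the preceding paragraph applies. If it is convex, Jensen's inequality gives
$$\hat g^TP_t(A)\hat g\ge\|\hat g\|^2P_t\big(\hat g^TA\hat g/\|\hat g\|^2\big)\ge0,$$
since the Rayleigh quotient of $\hat g$ lies in $[0,1/\alpha]$. □

The next lemma is where (2.6) takes effect. Like the potential of Malitsky and Mishchenko [13] for a different stepsize rule, it supplements the squared distance with a term from the preceding step.

**Lemma 3.2:** *Let $g=Ae$ be $(a,\alpha)$-admissible and let $0\le\tau\le\min\{a,\alpha,1/L\}$. Put $Q=I-\tau A$, $e'=(I-aA)e$ and $e''=(I-\alpha A)e'$. Then*
$$\|e''\|^2+(\alpha-\tau)e'^TAQe'\le\max\big\{\|Qe'\|^2+(a-\tau)e^TAQ^3e,\ \|Q^2e\|^2\big\}.\tag{3.4}$$

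***Proof*:** We may assume $e\ne0$ and, by continuity, $\tau<1/L$. Put $\beta=a-\tau$ and $\gamma=\alpha-\tau$, and introduce the positive numbers
$$m_{-1}=e^TAQ^3e,\quad m_0=\|Qg\|^2,\quad m_1=g^TAQg,\quad m_2=\|Ag\|^2.$$
We have $e'=Qe-\beta g$ and $e''=Qe'-\gamma Ae'$. After subtracting $\|Qe'\|^2$, inequality (3.4) becomes
$$\gamma^2(m_0-2\beta m_1+\beta^2m_2)-\gamma(m_{-1}-2\beta m_0+\beta^2m_1)\le\max\{\beta m_{-1},\,2\beta m_{-1}-\beta^2m_0\}.$$
The left side is nonincreasing in $m_{-1}$ and the right side is nondecreasing. It therefore suffices to replace $m_{-1}$ by its Cauchy–Schwarz lower bound $m_0^2/m_1$. Define
$$(p,r,t)=\frac{m_1}{m_0}(\beta,\gamma,\tau),\qquad \chi=\frac{m_0m_2}{m_1^2}-1\ge0,\qquad \nu=(1-p)^2+p^2\chi.$$
Dividing by $m_0^3/m_1^2$, we are left to prove
$$r^2\nu-r(1-p)^2\le\max\{p,\,2p-p^2\}.\tag{3.5}$$

Since $I=Q+\tau A$,
$$g^TAg=m_1+\tau m_2,\quad \|g\|^2-\tau g^TAg=m_0+\tau m_1,\quad g^TA(I-aA)g=m_1-\beta m_2.$$
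Put $Z=(1-p(1+\chi))^2=(1+\chi)\nu-\chi$. The hypotheses (3.1) become
$$r\big(1+t(1+\chi)\big)\le1+t,\qquad (r+t)Z\le\nu\big(1+t(1+\chi)\big).\tag{3.6}$$
In particular, $0\le r\le1$.

*Case $p<1$.* From (3.6), $r(r+t)Z\le(1+t)\nu$. As $r+t\ge r(1+t)$, we obtain $r^2Z\le\nu$. Moreover, $|\nu-(1-p)|=p\sqrt Z$. Hence $Y=r\sqrt\nu$ satisfies
$$Y(Y-p)\le r^2(1-p).$$
The number $Y_0=p+(1-p)r$ is at least $\max\{p,r\}$, so $Y_0(Y_0-p)\ge r^2(1-p)$. Since $Y(Y-p)$ increases for $Y\ge p$, it follows that $Y\le Y_0$. Thus
$$r^2\nu\le p^2+2p(1-p)r+(1-p)^2r^2\le2p-p^2+r(1-p)^2.$$

*Case $p\ge1$.* Put $\delta=r(1+\chi)-1$. The left side of (3.5) equals
$$rp^2\delta+r(1-r)(2p-1).\tag{3.7}$$
This is at most $p$ if $\delta\le0$. Suppose $\delta>0$, so that $\chi>0$. Conditions (3.6) can be rewritten as $t\delta\le1-r$ and $\delta\nu\le(r+t)\chi$. Together with $\nu\ge p^2\chi$, they yield
$$p^2\delta^2\le r\delta+1-r.$$
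If $\delta>1$, this would give $\delta^2\le\delta$. Hence $\delta\le1$, and the same inequality then gives $\delta\le1/p$. Using it once more,
$$p\delta\le\sqrt{1-r(1-1/p)}\le1-\tfrac r2(1-1/p).$$
Consequently (3.7) is at most
$$(2r-r^2)+(p-1)\big(3r-\tfrac52r^2\big)\le1+\tfrac9{10}(p-1)\le p.\qquad\square$$

**Theorem 3.1:** *Let $\{x_k\}$ be generated for (2.1) by a secant-controlled method, for instance GM_AOS started with the SD stepsize. For every $\tau\in[0,1/L]$ and every $k\ge0$,*
$$\|x_k-x^*\|\le\|(I-\tau A)^k(x_0-x^*)\|.\tag{3.8}$$

***Proof*:** Fix $k\ge1$ and let $Q=I-\tau A$. Define $V_0=\|Q^ke_0\|^2$ and
$$V_j=\|Q^{k-j}e_j\|^2+(\alpha_{j-1}-\tau)\,e_{j-1}^TAQ^{2(k-j)+1}e_{j-1}\qquad(1\le j\le k).$$
The second term is nonnegative. With $e=Q^{k-1}e_0$, expansion gives
$$V_0-V_1=(\alpha_0-\tau)\big(e^TAe-\alpha_0\|Ae\|^2\big),$$
which is nonnegative by Lemma 3.1 and (3.2).

For $1\le j<k$, Lemma 3.1 allows us to apply Lemma 3.2 with $e=Q^{k-j-1}e_{j-1}$, $a=\alpha_{j-1}$ and $\alpha=\alpha_j$. We obtain
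$$V_{j+1}\le\max\{V_j,\|Q^{k-j+1}e_{j-1}\|^2\}\le\max\{V_j,V_{j-1}\}.$$
Hence $\|e_k\|^2\le V_k\le V_0$. □

**Corollary 3.1:** *Under the assumptions of Theorem 3.1, for $k\ge1$,*
$$\|e_k\|\le(1-1/\kappa)^k\|e_0\|,\qquad \min_{0\le j<k}f(x_j)-f(x^*)\le\frac{L\|e_0\|^2}{k}.$$
*If $e_0=A^sv$ with $s>0$, then also $\|e_k\|\le(sL/k)^s\|v\|$.*

***Proof*:** Take $\tau=1/L$. The bounds on $\|e_k\|$ follow from (3.8) and $\lambda^s\exp(-k\lambda/L)\le(sL/k)^s$.

For the remaining bound, let $\Delta=\min_{0\le j<k}e_j^TAe_j$, $u_0=\|e_0\|^2$, and
$$u_j=\|e_j\|^2+(\alpha_{j-1}-\tau)e_{j-1}^TAQe_{j-1}\qquad(j\ge1).$$
We have $Q^i\preceq I-\tau A$ for $i\ge1$. The preceding proof with $k=1$ therefore gives $u_1\le u_0-\tau\Delta$, and Lemma 3.2 gives $u_{j+1}\le\max\{u_j,u_{j-1}\}-\tau\Delta$ for $1\le j<k$. Thus $0\le u_k\le u_0-k\tau\Delta/2$. Finally, $f(x_j)-f(x^*)=e_j^TAe_j/2$. □

We also record a stability bound that can be started at any iteration. Put
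$$U_j=\|e_j\|^2+\alpha_{j-1}e_{j-1}^TAe_{j-1}=\|e_{j-1}\|^2-\alpha_{j-1}e_{j-1}^TAe_{j-1}+\alpha_{j-1}^2\|g_{j-1}\|^2.$$
Lemma 3.2 with $\tau=0$ shows that $\max\{U_j,\|e_{j-1}\|^2\}$ is nonincreasing in $j$. Therefore
$$\|e_k\|^2\le\max\{U_j,\|e_{j-1}\|^2\}\qquad(k\ge j\ge0).\tag{3.9}$$

To go beyond $\tau\le1/L$, we let the reference stepsize vary. Fix an integer $N\ge1$ and $\tau>0$, and define
$$S_j=N\tau-T_j,\qquad \tau_j=\frac{S_j}{N-j},\qquad E_j=\|(I-\tau_jA)^{N-j}e_j\|^2,\tag{3.10}$$
where $T_0=0$. Thus $E_j$ is the squared error obtained by taking $j$ actual steps and dividing the rest of the total length $N\tau$ equally among $N-j$ steps. Let $J\geq0$ be the first index such that
$$N-J\le12\qquad\text{or}\qquad 6\alpha_J>S_J.\tag{3.11}$$
For $j<J$ we have $S_{j+1}\ge5\alpha_j$, so $\tau_0,\dots,\tau_J$ are positive.

We will use the following estimate. If $l\ge12$ and $|x|\le|y|/4$, then
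$$\Big|\frac{x+ly}{l+1}\Big|^{l+1}\ge\Big(1-\frac5{4(l+1)}\Big)^{l+1}|y|^{l+1}\ge\Big(\frac{47}{52}\Big)^{13}|y|^{l+1}\ge\frac{|y|^{l+1}}4.\tag{3.12}$$

**Lemma 3.3:** *$E_j\le E_0$ for $0\le j\le J$.*

***Proof*:** Let $E_{j,i}=(1-\tau_j\lambda_i)^{2(N-j)}(d_i^j)^2$, and write $z_+=\max\{z,0\}$. Define the total decrease and the total growth at step $j$ by
$$D_j=\sum_i(E_{j,i}-E_{j+1,i})_+,\qquad G_j=\sum_i(E_{j+1,i}-E_{j,i})_+,$$
with $D_{-1}=0$. We claim that
$$G_j\le\tfrac12(D_{j-1}+D_j)\qquad(0\le j<J).\tag{3.13}$$
Since $E_{j+1}=E_j-D_j+G_j$, the claim makes $E_j+D_{j-1}/2$ nonincreasing, which proves the lemma.

*Reduction to a scalar inequality.* Fix $j<J$ and set
$$m=N-j-1,\qquad\theta=\tau_{j+1}/\alpha_j,\qquad X=m\theta,\qquad a=\alpha_{j-1}/\alpha_j.$$
The definition of $J$ gives $m\ge12$, $X\ge5$ and $a\le(X+1)/5$. For $\lambda>0$ put
$$u=1-a\lambda,\quad v=1-\lambda,\quad q=1-\theta\lambda,\quad \bar q=\frac{v+mq}{m+1}=1-\bar\theta\lambda,$$
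where $\bar\theta=(1+m\theta)/(m+1)$, and let
$$H_2=u^2v^2q^{2m},\qquad H_1=u^2\bar q^{\,2m+2},\qquad H_0=\Big(\frac{u+(m+1)\bar q}{m+2}\Big)^{2m+4}.$$
At $\lambda=\alpha_j\lambda_i$, these functions multiplied by $(d_i^{j-1})^2$ are $E_{j+1,i}$, $E_{j,i}$ and, for $j\geq1$, $E_{j-1,i}$.

Put $M=\max\{|u|,|\bar q|/4\}$. When $j=0$, so that $u\equiv1$, we instead take $H_0=H_1$ and $M=1$. By (3.12), in all cases
$$\max\{H_0,H_1\}\ge\bar q^{\,2m+2}M^2.\tag{3.14}$$

If $\theta=1$, then $H_2=H_1$ and $G_j=0$. Otherwise, let $\psi=\lambda^2v$ if $\theta<1$, and $\psi=-\lambda^3v$ if $\theta>1$. The upper and lower bounds in (2.5), respectively, give
$$\sum_i\psi(\alpha_j\lambda_i)(d_i^{j-1})^2\ge0.\tag{3.15}$$
Let $D=(H_0-H_1)_++(H_1-H_2)_+$. We will show that, whenever $H_2(\lambda)>H_1(\lambda)$ and $\psi(\lambda_*)>0$,
$$\psi(\lambda)<0\qquad\text{and}\qquad\frac{H_2(\lambda)}{|\psi(\lambda)|}\le\frac{D(\lambda_*)}{2\psi(\lambda_*)}.\tag{3.16}$$
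This implies (3.13). Indeed, let $c$ be the supremum of $H_2/|\psi|$ over the set where $H_2>H_1$, with $c=0$ if that set is empty. Evaluating $\psi$ at $\alpha_j\lambda_i$ and using (3.15), we get
$$G_j\le c\sum_{\psi<0}|\psi|\,(d_i^{j-1})^2\le c\sum_{\psi>0}\psi\,(d_i^{j-1})^2\le\tfrac12(D_{j-1}+D_j).$$

Below, a subscript $*$ denotes evaluation at $\lambda_*$. We write $q_0=1-\theta$ and $\bar q_0=1-\bar\theta=mq_0/(m+1)$.

*The point $\lambda$.* Here $|v||q|^m>|\bar q|^{m+1}$. The arithmetic–geometric mean inequality forces $vq<0$, and (3.12) forces $|v|>|q|/4$. Thus $\lambda$ lies strictly between $1$ and $1/\theta$, so $\psi(\lambda)<0$. Writing $v=-tq$ with $t>1/4$, we find
$$\lambda=\frac{1+t}{1+t\theta},\qquad q=\frac{q_0}{1+t\theta}.\tag{3.17}$$
For $p\ge5$, the function $t(1+t)^{-p}$ decreases on $[1/4,\infty)$, so it is at most $\frac14(4/5)^p$ there.

*The point $\lambda_*$.* The numbers $v_*$, $q_*$ and $\bar q_*$ have the sign of $q_0$. Furthermore,
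$$|v_*|\le|q_*|\le\tfrac{13}{12}|\bar q_*|,\qquad |\bar q_*|=|\bar q_0|+\bar\theta|v_*|.$$
In particular, $|q_*|\le13M_*/3$ when $j\ge1$. Let $z=1-v_*/\bar q_*\in[0,1)$. Then $z\bar q_*=\bar q_0\lambda_*$ and $q_*/\bar q_*=1+z/m$. Since $\exp(2z)\le(1+z)/(1-z)$,
$$H_2(\lambda_*)=(1-z)^2(1+z/m)^{2m}H_1(\lambda_*)\le(1-z^2)H_1(\lambda_*).$$
Combining this with (3.14) gives
$$D_*\ge z^2\max\{H_0(\lambda_*),H_1(\lambda_*)\}\ge\bar q_0^{\,2}\lambda_*^2\,\bar q_*^{\,2m}M_*^2.\tag{3.18}$$
Put $K=|q_0|^{2m+1}M_*^2$. The sequence $(1+1/m)^{2m+1}$ decreases from the value $8$ at $m=1$, so $|\bar q_0|^{2m+1}M_*^2\ge K/8$.

*Case $\theta<1$.* Since $\bar\theta\ge\theta$,
$$\bar q_*^{\,2m}\ge\big(\bar q_0^{\,m}+m\bar\theta\,\bar q_0^{\,m-1}v_*\big)^2\ge4X\bar q_0^{\,2m-1}v_*.$$
Hence (3.18) gives $D_*/\psi_*\ge XK/2$.

We have $\lambda_*<1<\lambda<1/\theta$, and so $\lambda-\lambda_*\le\lambda q_*$. For $j\ge1$ it follows that
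$$\frac{|u|}{\lambda}\le|u_*|+aq_*\le\Big(1+\frac{13(X+1)}{15}\Big)M_*\le\frac{5X}4M_*.$$
The final bound is trivial for $j=0$. By (3.17) and $1+t\theta\ge(1+t)^\theta$,
$$\frac{H_2}{|\psi|}=\frac{u^2}{\lambda^2}\,t\,q^{2m+1}\le\frac{25X^2}{16}K\,t(1+t)^{-2X}\le\frac{X^2}4\Big(\frac{16}{25}\Big)^{X-1}K\le\frac{XK}4.$$
The last step uses $X\le(25/16)^{X-1}$ for $X\ge5$. This proves (3.16).

*Case $\theta>1$.* Now $\lambda<1<\lambda_*$ and $\bar\theta>1$. Therefore
$$|\bar q_*|\ge|\bar q_0|\lambda_*,\qquad |\bar q_*|^{2m-1}\ge(2m-1)|\bar q_0|^{2m-2}|v_*|,$$
and (3.18) gives $D_*/\psi_*\ge23K/8$.

Since $u-q=(\theta-a)\lambda$ and $|q|\le|q_*|$, for $j\ge1$ we have
$$|u|\le|q_*|+|u_*-q_*|\le10M_*.$$
Again the final bound is trivial for $j=0$. By (3.17),
$$\frac{H_2}{|\psi|}=\frac{u^2\,t\,|q_0|^{2m+1}}{(1+t)^3(1+t\theta)^{2m-2}}\le100K\,t(1+t)^{-25}\le25\Big(\frac45\Big)^{25}K\le\frac K{10}.$$
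This proves (3.16) in the second case. □

The next theorem compares $x_k$ with the solution of $\dot x(t)=-\nabla f(x(t))$, $x(0)=x_0$, at time $T_k$.

**Theorem 3.2:** *Under the assumptions of Theorem 3.1, for every $k\ge1$,*
$$\|x_k-x^*\|\le1500\,\|\exp(-T_kA)(x_0-x^*)\|,\qquad T_k=\sum_{j=0}^{k-1}\alpha_j.$$

***Proof*:** In (3.10), take $N\ge k+12$ and $\tau=T_k/N$. Then $S_j=T_k-T_j$ is independent of $N$, and $S_{k-1}=\alpha_{k-1}$. Consequently $J\le k-1$, and $J$ is the first index with $6\alpha_J>S_J$. In particular, $J$ is independent of $N$. Letting $N\to\infty$ in Lemma 3.3 gives
$$\|\exp(-S_jA)e_j\|\le\|\exp(-T_kA)e_0\|\qquad(0\le j\le J).$$
This also holds for $j=-1$ if we put $S_{-1}=S_0$.

Write $e=e_{J-1}$, $a=\alpha_{J-1}$ and $\alpha=\alpha_J$. Then $a\le S_J/5<1.2\alpha$ and $S_{J-1}=S_J+a<7.2\alpha$. By (3.2),
$$U_J\le\|e\|^2+a(a-\alpha)\|Ae\|^2\le1.24\|e\|^2.$$
Jensen's inequality and (3.2) also give
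$$\|\exp(-S_{J-1}A)e\|\ge\exp\Big(-S_{J-1}\frac{e^TAe}{\|e\|^2}\Big)\|e\|\ge\exp(-7.2)\|e\|.$$
The result follows from (3.9), because $\sqrt{1.24}\,\exp(7.2)<1500$. □

For the comparison with constant stepsizes, we must also handle the last twelve steps. Fix $\sigma>0$, put $R=I-\sigma A$, and define
$$\Phi_0(l)=\|R^le_0\|,\qquad\Phi_j(l)=\max\{\|R^le_j\|,\|R^{l+1}e_{j-1}\|\}\quad(j\ge1).$$

**Lemma 3.4:** *Let $j\ge0$ and $l\ge1$.*

*(a) If $\alpha_j\ge2\sigma$, then $\|e_k\|\le4(1-\sigma/\alpha_j)^{-l}\Phi_j(l)$ for all $k\ge j$.*

*(b) If $\alpha_j\le2\sigma$ and $(j,l)\ne(0,1)$, then $\Phi_{j+1}(l-1)\le10\,\Phi_j(l)$.*

***Proof*:** Write $e=e_{j-1}$, $g=Ae$, $\alpha=\alpha_j$ and $\Phi=\Phi_j(l)$.

(a) Let $\omega=1-\sigma/\alpha\ge1/2$. By (3.1) and (3.2), $v^TRv\ge\omega\|v\|^2$ for both $v=e$ and $v=g$, so (3.3) applies to these vectors. For $j=0$, (3.9) gives $\|e_k\|\le\|e_0\|\le\omega^{-l}\Phi$.

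For $j\ge1$, we obtain $\|R^le\|\le2\Phi$ and $\|e\|\le2\omega^{-l}\Phi$. Since $s_{j-1}=e_j-e$ is a multiple of $g$,
$$\|s_{j-1}\|\le\omega^{-l}\|R^l(e_j-e)\|\le3\omega^{-l}\Phi.$$
Now (3.9) yields $\|e_k\|^2\le\|e\|^2+\|s_{j-1}\|^2\le13\omega^{-2l}\Phi^2$.

(b) Let $\gamma=\alpha-\sigma$, so that $|\gamma|\le\sigma$. We first show that
$$|\gamma|\|g\|\le2\sigma\|Rg\|.$$
If $\gamma\ge0$, this follows from $g^TRg\ge(\gamma/\alpha)\|g\|^2$. If $\gamma<0$, the lower bound in (2.5) gives $-(Ag)^TRg\ge|\gamma|\|Ag\|^2$, hence $|\gamma|\|Ag\|\le\|Rg\|$. The assertion then follows from $g=Rg+\sigma Ag$.

By (3.3), $|\gamma|\|R^ig\|\le2\sigma\|R^{i+1}g\|$ for all $i\ge0$. Using first $\sigma A=I-R$ and then $\|R^{i+1}g\|^2\le\|AR^ig\|\|R^{i+2}e\|$, we get
$$|\gamma|\|AR^ig\|\le3\|R^{i+1}g\|,\qquad|\gamma|\|R^{i+1}g\|\le3\|R^{i+2}e\|.\tag{3.19}$$

If $j=0$ and $l\ge2$, then $e_1=Re-\gamma g$, and (3.19) gives $\|R^{l-1}e_1\|\le4\Phi$.

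If $j\ge1$, put $\beta=\alpha_{j-1}-\sigma$. From $e_j=Re-\beta g$ we have $|\beta|\|R^lg\|\le2\Phi$. Since $e_{j+1}=Re_j-\gamma Rg+\beta\gamma Ag$, inequality (3.19) gives
$$\|R^{l-1}e_{j+1}\|\le\Phi+3\Phi+6\Phi.$$
In both cases, the other term in $\Phi_{j+1}(l-1)$ is $\|R^le_j\|\le\Phi$. □

**Theorem 3.3:** *Under the assumptions of Theorem 3.1, with $C=24\cdot10^{12}$,*
$$\|x_k-x^*\|\le C\inf_{\tau>0}\|(I-\tau A)^k(x_0-x^*)\|\qquad(k\ge2).$$
*Moreover, for every $k\ge1$,*
$$\|x_k-x^*\|\le C\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|x_0-x^*\|.\tag{3.20}$$

***Proof*:** Fix $k\ge2$ and $\tau>0$. Take $N=k$ in (3.10), and put $\sigma=\tau_J$ and $l=k-J$.

If $J\ge1$, then $l\ge12$. For each $i$, let $x=1-\alpha_{J-1}\lambda_i$ and $y=1-\sigma\lambda_i$. Either $|x|>|y|/4$ or (3.12) applies. Summing over $i$ and using Lemma 3.3, we find
$$\|R^{l+1}e_{J-1}\|^2\le16(E_J+E_{J-1})\le32E_0.$$
Hence $\Phi_J(l)\le6\sqrt{E_0}$. This bound is trivial for $J=0$.

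If $l\ge13$, then (3.11) gives $\alpha_J>l\sigma/6>2\sigma$. Thus $(1-\sigma/\alpha_J)^{-l}\le\exp(2l\sigma/\alpha_J)\le\exp(12)$, and Lemma 3.4(a) yields $\|e_k\|\le24\exp(12)\sqrt{E_0}$.

If $l\le12$, keep $\sigma$ fixed and apply Lemma 3.4(b) for $j=J,J+1,\dots$ as long as $j<k$ and $\alpha_j\le2\sigma$. The excluded pair $(0,1)$ does not occur, because $k\ge2$. If we reach $k$, then $\|e_k\|\le\Phi_k(0)\le6\cdot10^{12}\sqrt{E_0}$. If we stop at some $j<k$, then Lemma 3.4(a) gives
$$\|e_k\|\le4\cdot2^{k-j}\cdot10^{j-J}\cdot6\sqrt{E_0}\le C\sqrt{E_0}.$$

This proves the first assertion. Taking $\tau=2/(\lambda_1+L)$ gives (3.20) for $k\ge2$. For $k=1$, use Corollary 3.1 and $1-1/\kappa\le2\rho$. □

**Remark:** The proofs of the three comparison bounds use no positive lower bound on the spectrum. With sums replaced by spectral integrals, they apply to a bounded, injective, positive self-adjoint operator on a Hilbert space, provided that $f$ has a minimizer. Since $(I-A/L)^ke_0\to0$ for $L=\|A\|$, GM_AOS then converges in norm even when $A^{-1}$ is unbounded.

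## 4. Examples and sharpness

The examples below are exact and involve no numerical experiments.

**Example 4.1 (the BB interval is not enough).** Let $A=\mathrm{diag}(1,\kappa)$ and $e_0=(1,\kappa^{-3/2})^T$. The long BB method takes $\alpha_0=\alpha_1=(\kappa+1)/(2\kappa)$. The second component of $e_2$ then gives
$$\frac{\|e_2\|}{\|e_0\|}\ge\frac{(\kappa-1)^2}{4\sqrt2\,\kappa^{3/2}}\longrightarrow\infty\qquad(\kappa\to\infty).$$
So none of Theorems 3.1–3.3 holds for this method, whatever absolute constant is allowed.

**Example 4.2 (the constant in (2.6) is exact).** Fix $c>1$ and $N\ge1$. Let $A=\mathrm{diag}(1,\Lambda,\dots,\Lambda^N)$, and let $e_0$ have components $c^{i/2}\Lambda^{-i(i+1)}$ for $0\le i\le N$. Take $2N$ long BB steps and short BB steps afterwards. We show by induction that $\alpha_{2i}\sim\alpha_{2i+1}\sim\Lambda^{-i}$ for $i<N$ as $\Lambda\to\infty$.

Suppose this holds for the steps before $2i$. Then the components of $e_{2i}$ below $i$ tend to zero, while component $i+l$ has modulus asymptotic to $c^{(i+l)/2}\Lambda^{-l(l+1)}$ for $l\ge0$. Hence $g=g_{2i}/(c^{i/2}\Lambda^i)$ satisfies
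$$g^T(A/\Lambda^i)^pg\longrightarrow1,\ 1,\ 1+c\qquad\text{for }p=0,1,2.$$
This gives $\alpha_{2i+1}\sim\Lambda^{-i}$. We also have $\alpha_{2i}\sim\Lambda^{-i}$: for $i=0$ because $\alpha_0=\alpha_1$, and for $i\geq1$ by the next display at the preceding stage.

It follows that $g'=g_{2i+1}/(c^{i/2}\Lambda^i)$ satisfies
$$g'^T(A/\Lambda^{i+1})^pg'\longrightarrow c\qquad\text{for }p=0,1,2.$$
Both BB stepsizes at step $2i+2$ are therefore asymptotic to $\Lambda^{-i-1}$, which completes the induction.

By these limits, the ratio of the left side of (2.6) to its right side tends to $c$ at the odd steps below $2N$. At the even steps, it is at most $\alpha_k^{BB_1}/\alpha_k^{BB_2}\to1$. On the other hand,
$$\|e_{2N}\|/\|e_0\|\to c^{N/2}.$$
Since $c>1$ and $N$ are arbitrary, multiplying the right side of (2.6) by any factor greater than one destroys every bound $\|e_k\|\le C\|e_0\|$ with an absolute $C$.

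**Example 4.3 (the range $\tau\le1/L$ in Theorem 3.1 is maximal).** Fix $k\ge1$ and numbers $1<1/\ell<\tau'<\tau$. Let $A'$ be diagonal with $k$ distinct entries in $[\ell,1]$, the largest being $1$. For small $\varepsilon>0$, put
$$A=\mathrm{diag}(\varepsilon,A'),\qquad e_0=(\varepsilon^{-3/4},1,\dots,1)^T.$$
Thus $L=1$. The vectors $p(A')A'(1,\dots,1)^T$ with $\deg p<k$ and $p(0)=1$ form an affine subspace that misses the origin. Hence, for $j<k$, the last $k$ components of $g_j$ have norm bounded below independently of $\varepsilon$. The first component has modulus at most $\varepsilon^{1/4}$.

For small $\varepsilon$, (2.5) therefore forces $\alpha_j\le\tau'$ for all $j<k$. As $\varepsilon\to0$,
$$\|e_k\|^2-\|(I-\tau A)^ke_0\|^2\ge\varepsilon^{-3/2}\big[(1-\tau'\varepsilon)^{2k}-(1-\tau\varepsilon)^{2k}\big]-O(1)\longrightarrow\infty.$$

**Example 4.4 (the factor $\rho$ and the time $T_k$ are sharp).** We adapt the familiar two-eigenvalue orbit of the BB method [9,11]. Let $A=\mathrm{diag}(1,\kappa)$ with $\kappa>1$, and run GM_AOS with $\xi_k=0$ and constant $\mu_k$. Take $\alpha_0=\tau^*=2/(\kappa+1)$ and $g_0=(1,r)^T$ with $\kappa^{-1/2}\le r\le1$. Then (2.5) holds at $k=0$.

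At $r=\kappa^{-1/2}$ we have $\alpha_1\ge\alpha_1^{BB_2}=\tau^*$. At $r=1$ we have $\alpha_1\le\alpha_1^{BB_1}=\tau^*$. By continuity, $\alpha_1=\tau^*$ for some $r$.

For this $r$, we have $g_1=\rho(1,-r)^T$. The stepsize rule is invariant under rescaling the gradients and changing coordinate signs. Hence every stepsize equals $\tau^*$, and $\|e_k\|=\rho^k\|e_0\|$.

So the factor in (3.20) cannot be reduced. Nor can $T_k$ in Theorem 3.2 be replaced by $(1+\varepsilon)T_k$ for any $\varepsilon>0$, since $\rho>\exp(-(1+\varepsilon)\tau^*)$ for large $\kappa$.

**Example 4.5 (Theorem 3.2 goes beyond constant stepsizes).** Let $A=\mathrm{diag}(1,\kappa)$ with $\kappa>1$, and let $e_0=(1,\kappa^{-6})^T$. For fixed $k\ge7$,
$$\inf_{\tau>0}\|(I-\tau A)^ke_0\|\to1\qquad(\kappa\to\infty),$$
because the second component is unbounded unless $\tau\to0$.

To estimate $T_k$, we use the logarithmic recurrence of [2], with a bounded perturbation as in [6]. Let $r_j$ be the squared ratio of the second component of $g_j$ to the first. By (2.5), there are $w_j\in[1,\kappa]$ such that
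$$\frac1{\alpha_j}=\frac{1+\kappa w_jr_{j-1}}{1+w_jr_{j-1}},\qquad r_{j+1}=\frac{r_j}{(w_jr_{j-1})^2}.$$
Thus $h_j=\log_\kappa r_j+1/2$ satisfies
$$h_{j+1}=h_j-2h_{j-1}+\eta_j,\qquad|\eta_j|\le1,\qquad h_{-1}=h_0=-19/2.$$
Let $\zeta=(1+\mathrm i\sqrt7)/2$ and $z_j=h_j-\bar\zeta h_{j-1}$. Then $z_{j+1}=\zeta z_j+\eta_j$ and $|\zeta|=\sqrt2$, so $|z_j|>13$ for all $j\ge0$.

Adding two consecutive recurrences gives $h_{j+3}+h_{j+1}+2h_j\le2$ for $j\ge-1$. If $h_j$, $h_{j+1}$ and $h_{j+3}$ all exceeded $-3/2$, we would have $|h_j|\le5/2$ and $|h_{j+1}|\le13/2$, contradicting $|z_{j+1}|>13$.

Moreover, $h_{j-1}\le-3/2$ implies $\alpha_j\ge1/2$. Every four consecutive steps therefore include one of length at least $1/2$, and Theorem 3.2 yields
$$\|e_k\|\le1500\exp\big(-\tfrac12\lfloor k/4\rfloor\big)\|e_0\|\qquad\text{for every }\kappa>1.$$

## 5. Conclusion and discussion

The truncation in GM_AOS is enough for $R$-linear convergence, as shown in [5]. The secant equation supplies the further inequality (2.6), which prevents the growth of the error seen in the long BB method. With both properties, the last iterate is bounded on each individual problem by the gradient method with stepsize $1/L$. Up to absolute factors, it is also bounded by the gradient flow at time $T_k$ and, for $k\ge2$, by the best constant stepsize.

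These last-iterate results concern the Euclidean error on quadratic problems in exact arithmetic, and they require the first stepsize to satisfy (2.5). They do not assert that the errors or the function values decrease monotonically. The constant in Theorem 3.1 is one, but the other two constants have not been optimized, and the one in Theorem 3.3 is too large for practical error estimation. Their best values remain to be found. It would also be useful to have lower bounds on $T_k$ for typical starting points in higher dimensions, since Theorem 3.2 converts any such bound into a convergence rate.
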